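# Strong convergence of MAP estimates for Littlewood–Paley and related Besov norms

Claude

*Autonomous unpublished manuscript*

**Abstract**

Maximum *a posteriori* (MAP) estimates based on a $B^s_{11}(\mathbb T^d)$ norm, $s>0$, are studied as the number $n$ of sufficiently smooth wavelets in the discretization grows. For a Littlewood–Paley norm and a weak-∗ continuous, continuously differentiable forward operator, the estimates converge, up to a subsequence, in the norm of $B^t_{11}$ for every $t<s+2$. If the operator is Lipschitz in a weaker Besov norm, the minimum values converge at the rate $n^{-2/d}$. Both exponents are optimal over the class of Littlewood–Paley norms. Norms defined by differences or by the heat semigroup are also treated, and the equivalent norms that guarantee weak-∗ or strong convergence are characterized.

## 1. Introduction

We strengthen the convergence theory of discrete MAP estimates for Littlewood–Paley Besov norms in three ways. First, weak-∗ convergence is replaced by norm convergence. Second, for smooth wavelets and a continuously differentiable forward operator, the convergence holds for almost two derivatives more than the penalty controls. Third, the minimum values then converge at an algebraic rate, without any source condition.

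Let a real function $f$ on $\mathbb T^d=\mathbb R^d/\mathbb Z^d$ be observed through a possibly nonlinear operator $G:X\to\ell^2$, where $X=B^s_{11}(\mathbb T^d)$ and $s>0$. Given data $m\in\ell^2$ and an equivalent norm $\|\cdot\|_E$ on $X$, set

$$F(f)=\Phi(f)+\|f\|_E,\qquad \Phi(f)=\|G(f)-m\|_{\ell^2}^2,\qquad F_*=\inf_X F. \tag{1.1}$$

The noise level and the prior parameter are absorbed into $G$, $m$ and the norm. Let $X_n$ be the span of the $n$ coarsest wavelets. A *discrete MAP estimate* is any

$$f_n\in\operatorname*{argmin}_{f\in X_n}F(f). \tag{1.2}$$

Besov priors were introduced as a discretization-invariant model in [7]. Kolehmainen, Lassas, Niinimäki and Siltanen [6] studied (1.2) for $s=1$. For the wavelet coefficient norm and linear finite-rank measurements, they showed that the minimizers stop changing at a finite $n$. That argument does not apply to other norms, in particular to the Littlewood–Paley norm. For general equivalent norms, [6, proposition 1] asserts subsequential weak-∗ convergence to a minimizer of $F$.

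More is known for the wavelet coefficient norm. Weak-∗ convergence together with convergence of the norms implies strong convergence, a fact used for sparse regularization in [5]. The minimizers of $F$ are identified with posterior modes in [1], and their stability is studied by $\Gamma$-convergence in [2]. Discretization with general penalties is analysed in [9], with Bregman distance rates that depend on a source condition and on how well the exact solution can be approximated. Besov norms that are not defined by wavelets are used for imaging in [3].

Our main result, theorem 1, derives the approximability from the minimization itself. Take the Littlewood–Paley $B^1_{11}$ norm of [6], smooth wavelets and any weak-∗ continuous linear $G$. Then weak-∗ convergence in $B^1_{11}$ improves to norm convergence in $B^t_{11}$ for every $t<3$, however little $G$ smooths. Theorem 2 gives examples that limit the gain. Theorem 3 shows that some restriction on the norm is unavoidable, and that [6, proposition 1] itself needs an additional hypothesis.

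The proof compares a minimizer with averages of its translates. Comparison with translates is a classical route to regularity; see [10] for uniformly convex energies. For fractional perimeters it gives BV estimates [4], which are the closest analogue of our result that we know. Mollified competitors are used to estimate discretization errors for total variation in [14]. Our use of positive kernels, and of triple zeros in the main example, was suggested by the frequency-localized Bernstein inequality of Li [8], which holds in $L^1$ for fractional Laplacians of order below two.

Section 2 introduces the norms and the discretization. The results are stated in section 3, discussed in section 4 and summarized in section 5. The proofs are in appendices A–C.

The letter $C$ stands for positive constants that do not depend on $n$ or on scale indices. We write $\|\cdot\|_1$ for the $L^1(\mathbb T^d)$ norm.

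## 2. Besov norms and wavelets

### 2.1. The continuum case

A *filter* is a non-negative $\kappa\in C_0^\infty((0,\infty))$ with $\sum_{j\in\mathbb Z}\kappa(2^{-j}u)=1$ for $u>0$. For $j\ge1$ let $K_j^\kappa$ be the Fourier multiplier $\kappa(2^{-j}|\xi|)$, $\xi\in\mathbb Z^d$, and put $K_0^\kappa=I-\sum_{j\ge1}K_j^\kappa$.

Fix a reference filter supported in $[\frac12,2]$ and denote its operators by $K_j$. The norm of $B^t_{1q}$ is the $\ell^q$ norm of $(2^{jt}\|K_jf\|_1)_{j\ge0}$. We write

$$a_j(f)=2^{js}\|K_jf\|_1,\qquad R_L(f)=\sum_{j\ge L}a_j(f),\qquad \|f\|_X=R_0(f).$$

We use two standard facts; see [11]. For a Schwartz function $\omega$, the multipliers $\omega(\delta\xi)$ are bounded on $L^1$ uniformly in $\delta>0$. Also, with $\Delta_hf=f(\cdot+h)-f$,

$$\|\Delta_h^MK_jf\|_1\le C\min(1,2^j|h|)^M\|K_jf\|_1. \tag{2.1}$$

**Definition 1.** *An equivalent norm on $X$ is* layered of order $\rho>0$ *if there is a constant $C_E$ with the following property. For every integer $L\ge1$ we have $\|\cdot\|_E=P_L+Q_L$, where $P_L$ and $Q_L$ are translation-invariant seminorms and*

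$$C_E^{-1}R_L(f)\le Q_L(f)\le C_E\sum_{j\ge0}\min(1,2^{-\rho(L-j)})\,a_j(f). \tag{2.2}$$

*The order is $\infty$ if the norm is layered of every finite order.*

Three classical families of equivalent norms, and their positive multiples, are layered.

*Littlewood–Paley norms have order $\infty$.* These are the norms

$$\|f\|_E=\sum_{j\ge0}2^{js}\|K_j^\kappa f\|_1, \tag{2.3}$$

where $\kappa$ is any filter. Choose $k$ such that $K_iK_j^\kappa=0$ for $|i-j|>k$, and let $Q_L$ be the part of the sum with $j\ge L-k$. Then $C^{-1}R_L\le Q_L\le CR_{\max(L-2k,0)}$, which implies (2.2) for every $\rho$.

*Difference norms have order $M-s$.* For an integer $M>s$ these are

$$\|f\|_E=\|f\|_1+\int_{|h|<1}\|\Delta_h^Mf\|_1\frac{dh}{|h|^{s+d}}. \tag{2.4}$$

Let $Q_L$ be the integral over $|h|<2^{-L}$. Integrating (2.1) gives the upper bound in (2.2). For the lower bound, note that

$$\omega(\xi)=\int_{1/2<|h|<1}|e^{2\pi ih\cdot\xi}-1|^{2M}dh$$

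is smooth and positive for $\xi\ne0$. For $j\ge1$ we obtain $K_jf$ by applying the uniformly bounded multiplier $\kappa(2^{-j}|\xi|)/\omega(2^{-j}\xi)$, with $\kappa$ the reference filter, to $\int_{1/2<|h|<1}\Delta^M_{-2^{-j}h}\Delta^M_{2^{-j}h}f\,dh$. Hence $a_j(f)$ is at most $C$ times the part of the integral in (2.4) over $2^{-j-1}<|h|<2^{-j}$. Now sum over $j\ge L$.

*Heat semigroup norms have order $2N-s$.* With $\mathcal L=-\nabla^2$ and an integer $N>s/2$, these are

$$\|f\|_E=\|f\|_1+\int_0^1\|(u\mathcal L)^Ne^{-u\mathcal L}f\|_1\frac{du}{u^{1+s/2}}. \tag{2.5}$$

Let $Q_L$ be the integral over $u<4^{-L}$. The preceding argument applies with the factor $\min(1,4^ju)^N$ in place of that in (2.1), and with $\omega(\xi)=\int_{1/4}^1(4\pi^2u|\xi|^2)^Ne^{-4\pi^2u|\xi|^2}du$.

### 2.2. Discretization

Fix $r>s+2$. Take a periodic orthonormal wavelet basis whose coefficients characterize $B^t_{11}$ and $B^t_{1\infty}$ for $s\le t\le r$. Sufficiently smooth Daubechies wavelets have this property [13, chapter 1]. List the basis from coarse to fine, let $T_n$ truncate the expansion after $n$ terms, and set $X_n=T_nX$.

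The $T_n$ are uniformly bounded on $X$, and $T_nf\to f$ in $X$. If $2^{Jd}\le n<2^{(J+1)d}$, the coefficient characterization gives

$$\|f-T_nf\|_X\le C2^{-J(t-s)}\|f\|_{B^t_{1\infty}},\qquad s<t\le r, \tag{2.6}$$

$$\|T_nf\|_{B^{t'}_{1\infty}}\le C2^{J(t'-t)}\|f\|_{B^t_{1\infty}},\qquad s\le t\le t'\le r. \tag{2.7}$$

Weighted wavelet coefficients identify $X$ with $\ell^1=c_0^*$. Since $X$ embeds compactly in $L^1$, a sequence converges weak-∗ exactly when it is bounded in $X$ and converges in $L^1$. Every bounded sequence has a weak-∗ convergent subsequence. All weak-∗ notions in this paper are sequential.

## 3. Convergence of MAP estimates

### 3.1. Layered norms

We always assume the continuity condition used in [6]:

- **(G0)** If $g_k\to g$ weak-∗, then $G(g_k)\to G(g)$ in $\ell^2$.

For the quantitative results we add one of the following.

- **(G1)** $G:X\to\ell^2$ is continuously Fréchet differentiable.
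- **(G2)** For some $\tau>0$, the operator $G$ is Lipschitz on each bounded subset of $X$ with respect to the norm of $B^{s-\tau}_{11}$.

Every linear operator satisfying (G0) satisfies (G1). Every bounded linear operator $L^1\to\ell^2$ satisfies all three conditions; the sampled convolution of [6] is an example.

Let $\mathcal M$ be the set of all minimizers of $F$ over $X$, together with all discrete MAP estimates for all $n$.

**Theorem 1.** *Let $\|\cdot\|_E$ be layered of order $\rho\in(0,\infty]$, let the wavelets be as in section 2.2, and assume (G0). Let $(f_n)$ be any sequence of discrete MAP estimates.*

*(i) Every subsequence of $(f_n)$ has a further subsequence converging in the norm of $X$ to a minimizer of $F$. If the minimizer is unique, the whole sequence converges.*

*(ii) Assume also (G1) or (G2). Then the convergence in (i) holds in the norm of $B^t_{11}$ for every $t<s+\min(2,\rho)$. For every $0<\theta<\min(2,\rho)$,*

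$$\sup_{f\in\mathcal M}\|f\|_{B^{s+\theta}_{1\infty}}<\infty,\qquad 0\le F(f_n)-F_*\le Cn^{-\theta/d}. \tag{3.1}$$

*(iii) If (G2) holds and $\rho>2$, then (3.1) holds with $\theta=2$.*

For linear problems this also bounds the error of the estimates themselves.

**Corollary 1.** *In theorem 1, let $G=A$ be linear, let $\theta$ be as in (ii) or (iii), and let $f_*$ minimize $F$. Then $\|A(f_n-f_*)\|_{\ell^2}\le Cn^{-\theta/(2d)}$. If in addition $\|g\|_{B^{-b}_{1\infty}}\le C\|Ag\|_{\ell^2}$ on $X$ for some $b\ge0$, then*

$$\|f_n-f_*\|_{B^t_{11}}\le Cn^{-\frac{\theta}{2d}\cdot\frac{s+\theta-t}{s+\theta+b}},\qquad -b<t<s+\theta.$$

### 3.2. Optimality of the exponents

Neither term in $\min(2,\rho)$ can be increased.

**Theorem 2.** *Let $s>0$ and $d\ge1$, with wavelets as in section 2.2.*

*(i) For every $0<\delta<\frac14$ there are a norm (2.3) with filter supported in $[\frac12-\delta,2+\delta]$, a linear $G$ consisting of three integrals against trigonometric polynomials, and data $m$ such that no minimizer of $F$ belongs to $B^{s+2}_{1q}$ for any $q<\infty$, and*

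$$C^{-1}n^{-2/d}\le F(f_n)-F_*\le Cn^{-2/d}\qquad\text{for all }n.$$

*(ii) For every norm (2.4) there are a bounded linear $G:L^1\to\ell^2$ and data $m$ such that $F$ has a unique minimizer, which is not in $B^M_{1q}$ for any $q<\infty$.*

*(iii) If $d\ge2$, there are a norm (2.3) with filter supported in $[\frac12,2]$, a bounded linear $G:L^1\to\ell^2$ and data $m$ such that $F$ has a unique minimizer, which is not in $B^{s+4}_{1q}$ for any $q<\infty$.*

### 3.3. Arbitrary equivalent norms

Consider two properties of the norm, the second being the weak-∗ Kadec–Klee property.

- **(L)** If $g_k\to g$ weak-∗, then $\|g\|_E\le\liminf\|g_k\|_E$.
- **(K)** If $g_k\to g$ weak-∗ and $\|g_k\|_E\to\|g\|_E$, then $g_k\to g$ in $X$.

**Theorem 3.** *Let $\|\cdot\|_E$ be any equivalent norm on $X$.*

*(i) Property (L) holds if and only if, for all $G$ satisfying (G0), all $m$ and all choices of $(f_n)$, every weak-∗ subsequential limit of $(f_n)$ minimizes $F$.*

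*(ii) Properties (L) and (K) both hold if and only if the conclusion of theorem 1(i) holds for all such $G$, $m$ and $(f_n)$.*

The sufficiency of these conditions is the usual direct-method argument, as in [5, 6, 9]. The additional content is their necessity.

The proof of [6, proposition 1] takes (L) for granted, and the statement can fail without it. On $\ell^1$, with unit vectors $e_j$, take

$$\|w\|_E=\|w\|_{\ell^1}+2\Big|\sum_jw_j\Big|,\qquad G(w)=w_1,\qquad m=2.$$

Then $F(w)\ge(w_1-2)^2+2|w_1|\ge3$. The value $3$ is attained at $e_1-e_n$ for $n\ge2$, so these vectors are discrete MAP estimates. Their weak-∗ limit is $e_1$, but $F(e_1)=4$.

## 4. Discussion

Equivalent norms can produce qualitatively different reconstructions. Let $d=s=1$, as in the deconvolution experiments of [6]. For a Littlewood–Paley norm, theorem 1(ii) and the Besov embedding theorem give subsequential convergence in $C^{1,\gamma}(\mathbb T)$ for every $\gamma<1$. The limits therefore have no corners. For the equivalent second-difference norm, the minimizer constructed for theorem 2(ii) is a triangle wave.

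The range of $t$ in theorem 1(ii) is optimal for each difference norm with $M\le s+2$, and for the Littlewood–Paley norms as a class. We do not determine the best exponent for an individual filter. The filter in theorem 2(i) is specially constructed, and its support is slightly larger than the interval $[\frac12,2]$ used in [6]. Theorem 1 applies to all filters supported in that interval. For that subclass we show only that the best common gain is at least two, and at most four when $d\ge2$.

The wavelet coefficient norm is not translation invariant. It falls under theorem 3(ii) and the freezing result of [6], rather than under theorem 1. We make no claim about conditional means, or about the existence of a limiting prior measure for layered norms.

## 5. Conclusion

For layered Besov norms and weak-∗ continuous forward operators, discrete MAP estimates converge in norm, up to a subsequence. With smooth wavelets and (G1) or (G2), the convergence holds in strictly smoother spaces. For Littlewood–Paley norms under (G2), the estimates are bounded in $B^{s+2}_{1\infty}$ and the minimum values converge at the rate $n^{-2/d}$. Both statements are optimal over that class.

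## Appendix A. Equivalent norms and strong convergence

The functional $F$ is norm continuous and $F\ge\|\cdot\|_E$, so discrete MAP estimates exist. Since $F(f_n)\le F(T_nf)\to F(f)$ for every $f$, we have

$$F(f_n)\to F_*. \tag{A.1}$$

*Proof of theorem 3.* Any minimizing sequence $(g_k)$ is bounded and has weak-∗ convergent subsequences. Suppose $g_k\to g$ along one of them. By (G0) and (L), $F(g)\le F_*$, so $g$ is a minimizer. Then $\|g_k\|_E=F(g_k)-\Phi(g_k)\to\|g\|_E$, and (K) gives norm convergence. In view of (A.1), this proves sufficiency in both parts.

For necessity, note that every non-negative $L^1$-continuous function $\Phi$ on $X$ is admissible: take $G=(\sqrt\Phi,0,0,\dots)$ and $m=0$.

Suppose that (L) fails at $g$. The function

$$\nu(u)=\inf\{\|f\|_E:\|f-g\|_1\le u\},\qquad u>0,$$

is bounded, convex and non-increasing. It extends continuously to $u=0$, and $\nu(0)<\|g\|_E$. Put

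$$\Phi(f)=u+\nu(0)-\nu(u),\qquad u=\|f-g\|_1. \tag{A.2}$$

Then $F(f)\ge\nu(0)+\|f-g\|_1$, and $F_*=\nu(0)$ by the definition of $\nu$. By (A.1), $f_n\to g$ weak-∗. However, $F(g)=\|g\|_E>F_*$. Thus (L) is necessary in both parts.

Suppose next that (L) holds and (K) fails. There are $g_k\to g$ weak-∗ with $\|g_k\|_E\to\|g\|_E$ and $\inf_k\|g_k-g\|_X>0$. By density we may take $g_k\in X_{n_k}$ with $n_k$ strictly increasing.

Give $X$ the $L^1$ metric. The set $Z=\{g,g_1,g_2,\dots\}$ is compact, and $\|\cdot\|_E$ is continuous on $Z$ and lower semicontinuous on $X$. Let $b=\max_Z\|\cdot\|_E$. On a metric space, a continuous function can be inserted between an upper semicontinuous function and a larger lower semicontinuous one [12]. Hence there is a continuous $\psi$ with

$$\mathbf 1_Z\|\cdot\|_E\le\psi\le\min(b,\|\cdot\|_E).$$

For $\Phi=b-\psi$ we have $F\ge b$, with equality on $Z$. So the $g_k$ are discrete MAP estimates with no norm-convergent subsequence. ∎

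If (L) holds, then $\nu(0)=\|g\|_E$, and (A.2) makes an arbitrary $g\in X$ the unique minimizer. Therefore (G0) alone cannot give any gain of smoothness.

We now introduce the averaging operators. Let $\chi\in C_0^\infty(\mathbb R^d)$ be real and even, with support in $|\xi|\le\frac14$ and $\|\chi\|_{L^2}=1$. The square $\mu$ of its inverse Fourier transform is an even Schwartz probability density with spectrum in $|\xi|\le\frac12$. For $J\ge1$ define

$$S_Jf=\int_{\mathbb R^d}f(\cdot+2^{-J}h)\,\mu(h)\,dh.$$

This is a Bochner integral in $X$, since translations act continuously and isometrically there. Consequently,

$$P(S_Jf)\le P(f) \tag{A.3}$$

for every continuous translation-invariant seminorm $P$. Moreover,

$$a_j(S_Jf)=0\quad(j\ge J),\qquad a_j(f-S_Jf)\le C\min(1,4^{j-J})\,a_j(f). \tag{A.4}$$

The first statement follows from the spectrum of $\mu$. For the second, evenness of $\mu$ expresses $S_Jf-f$ as half the average of the symmetric second differences of $f$, and (2.1) applies with $M=2$.

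*Proof of theorem 1(i).* It suffices to verify (L) and (K). By (A.4), $S_Jf\to f$ in $X$. Thus every $P$ as in (A.3) satisfies $P(f)=\sup_JP(S_Jf)$. Each $P(S_Jf)$ is a continuous function of finitely many Fourier coefficients of $f$, so $P$ is weak-∗ lower semicontinuous. This proves (L).

Let $g_k\to g$ weak-∗ with $\|g_k\|_E\to\|g\|_E$. Lower semicontinuity of $P_L$ gives $\limsup_kQ_L(g_k)\le Q_L(g)$. Since $a_j(g_k-g)\to0$ for each $j$,

$$\limsup_k\|g_k-g\|_X\le\limsup_kR_L(g_k)+R_L(g)\le2C_EQ_L(g).$$

By (2.2) and dominated convergence, the right-hand side tends to zero as $L\to\infty$. This proves (K). ∎

## Appendix B. Regularity and convergence rates

Assume the hypotheses of theorem 1(ii) or (iii), and let $\theta$ be as stated there. If $\rho=\infty$, replace it by a finite $\rho>2$. In all cases $\theta<\rho$ and $\theta\le2$.

The set $\mathcal M$ is relatively compact in $X$. Indeed, it is bounded because $F\le F(0)$ on it. A sequence in $\mathcal M$ either has infinitely many terms in one $X_n$ or is minimizing by (A.1). In the latter case appendix A provides a norm-convergent subsequence.

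The translates of elements of $\mathcal M$ also form a relatively compact set. So does $\bigcup_nT_n\mathcal M$, because $T_n\to I$ uniformly on compact sets. Let $\mathcal K$ be the closed convex hull of these two sets. It is compact by Mazur's theorem, and it contains $f$, $S_Jf$ and $T_nf$ whenever $f\in\mathcal M$.

**Lemma 1.** *There is a non-negative sequence $\varepsilon_j\to0$ such that*

$$|\Phi(f)-\Phi(g)|\le\sum_{j\ge0}\varepsilon_j\,a_j(f-g),\qquad f,g\in\mathcal K. \tag{B.1}$$

*Under (G2) it can be chosen summable.*

*Proof.* Under (G2), take $\varepsilon_j=C2^{-\tau j}$, using that $G$ is bounded on $\mathcal K$. Under (G1), define

$$\varepsilon_j=\sup\{|\Phi'(f)v|:f\in\mathcal K,\ v\in K_jX,\ 2^{js}\|v\|_1\le1\}.$$

The functions $v$ occurring here are bounded in $X$ uniformly in $j$. Integrating $\Phi'$ along the segment from $g$ to $f$ and expanding $f-g=\sum_jK_j(f-g)$ gives (B.1).

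Suppose that $\varepsilon_j\not\to0$. By compactness of $\mathcal K$ and continuity of $\Phi'$, there are $f\in\mathcal K$, $\delta>0$ and a weak-∗ null sequence $(v_k)$ with $|\Phi'(f)v_k|\ge\delta$. Fréchet differentiability then gives $|\Phi(f+uv_k)-\Phi(f)|\ge u\delta/2$ for some fixed small $u>0$ and all $k$. This contradicts (G0). ∎

The main step is to control the fine scales of $f$ by the excess $F(f)-F_*$.

**Lemma 2.** *For all $f\in\mathcal M$ and $L\ge0$,*

$$R_L(f)\le C\big(F(f)-F_*+2^{-\theta L}\big), \tag{B.2}$$

*with $C$ independent of $f$ and $L$.*

*Proof.* Fix $\mathcal E>F(f)-F_*$, and write $a_j=a_j(f)$, $R_L=R_L(f)$. Applying (A.3) to $P_L$ and using $F(S_Jf)\ge F_*$, we obtain

$$Q_L(f)-Q_L(S_Jf)\le\|f\|_E-\|S_Jf\|_E\le\mathcal E+\Phi(S_Jf)-\Phi(f).$$

Take $J=L-\ell$, where $L>\ell\ge1$. Then (2.2), (A.3), (A.4) and (B.1) give

$$R_L\le C_0\Big(\mathcal E+\sum_{j<L-\ell}2^{-\rho(L-j)}a_j+4^\ell\sum_{j\ge0}\varepsilon_j\min(1,4^{j-L})a_j\Big), \tag{B.3}$$

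where $C_0$ does not depend on $f$, $\mathcal E$, $L$ or $\ell$.

First choose $\ell$ so that

$$C_0\sum_{i>\ell}2^{-(\rho-\theta)i}\le\tfrac14. \tag{B.4}$$

Then choose $j_0>\ell$ so that, for all $L\ge j_0$,

$$C_04^\ell\Big(\sum_{j_0\le j<L}\varepsilon_j2^{-(2-\theta)(L-j)}+\sup_{j\ge j_0}\varepsilon_j\Big)\le\tfrac14. \tag{B.5}$$

For $\theta<2$ this is possible because $\varepsilon_j\to0$. For $\theta=2$ it is possible because $\sum_j\varepsilon_j<\infty$.

Put $w_L=\mathcal E+2^{-\theta L}$ and $\Lambda=\sup_LR_L/w_L$. This supremum is finite since $\mathcal E>0$. For $j\le L$ we have

$$a_j\le\Lambda w_j\le\Lambda2^{\theta(L-j)}w_L.$$

Let $L\ge j_0$. By (B.4), the first sum in (B.3) contributes at most $\Lambda w_L/4$. By (B.5), so do the terms of the second sum with $j\ge j_0$. The terms with $j<j_0$ contribute at most $C4^{-L}\le Cw_L$, because $\mathcal M$ is bounded. Hence $R_L\le(C+\Lambda/2)w_L$.

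For $L<j_0$ we have $R_L\le\|f\|_X\le Cw_L$. Therefore $\Lambda\le C+\Lambda/2$, with $C$ independent of $f$ and $\mathcal E$. Letting $\mathcal E$ decrease to $F(f)-F_*$ proves the lemma. ∎

*Proof of theorem 1(ii) and (iii).* For a minimizer $f_*$ of $F$, lemma 2 gives $a_L(f_*)\le C2^{-\theta L}$, that is, $\|f_*\|_{B^{s+\theta}_{1\infty}}\le C$. Let $2^{Jd}\le n<2^{(J+1)d}$. By (B.1) and (2.6),

$$F(f_n)-F_*\le F(T_nf_*)-F(f_*)\le C\|T_nf_*-f_*\|_X\le C2^{-\theta J}.$$

This is the second estimate in (3.1).

Now apply lemma 2 to $f_n$. It gives $R_L(f_n)\le C2^{-\theta L}$ for $L\le J$. Split $f_n=g+v$ with $g=\sum_{j<J}K_jf_n$. Then $\|g\|_{B^{s+\theta}_{1\infty}}\le C$ and $\|v\|_X\le C2^{-\theta J}$. Since $f_n=T_ng+T_nv$, inequality (2.7) yields

$$\|f_n\|_{B^{s+\theta}_{1\infty}}\le C\|g\|_{B^{s+\theta}_{1\infty}}+C2^{\theta J}\|v\|_X\le C.$$

This completes (3.1). A sequence that converges in $X$ and is bounded in $B^{s+\theta}_{1\infty}$ converges in $B^t_{11}$ for $t<s+\theta$, by dominated convergence in the sum over $j$. ∎

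*Proof of corollary 1.* For $0<u<1$, convexity of the norm gives

$$F_*\le F((1-u)f_*+uf_n)\le(1-u)F_*+uF(f_n)-u(1-u)\|A(f_n-f_*)\|_{\ell^2}^2.$$

Dividing by $u$ and letting $u\to0$, we get $\|A(f_n-f_*)\|_{\ell^2}^2\le F(f_n)-F_*$. This proves the first claim. Under the additional assumption,

$$\|K_j(f_n-f_*)\|_1\le C\min\big(2^{jb}n^{-\theta/(2d)},\,2^{-j(s+\theta)}\big).$$

Multiplying by $2^{jt}$ and summing proves the second. ∎

## Appendix C. Three explicit examples

We prove theorem 2. In each case we construct $f^\dagger\in X$ and a functional $\lambda(f)=\int\eta f\,dx$, with $\eta\in L^\infty$, such that

$$\lambda(f)\le\|f\|_E\quad(f\in X),\qquad \lambda(f^\dagger)=\|f^\dagger\|_E. \tag{C.1}$$

Given a bounded linear $W:L^1\to\ell^2$, set $G=(\lambda,W)$ and $m=(\lambda(f^\dagger)+\frac12,Wf^\dagger)$. Expanding the square shows that

$$F(f)-F(f^\dagger)=\|G(f-f^\dagger)\|_{\ell^2}^2+\big(\|f\|_E-\lambda(f)\big). \tag{C.2}$$

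Thus $f^\dagger$ is a minimizer, and it is the only one if $W$ is injective. In parts (ii) and (iii) we let $W$ list all real Fourier coefficients, multiplied by positive square-summable weights.

We also use that $f\in B^t_{1q}$ with $q<\infty$ implies $\widehat f(\xi)=o(|\xi|^{-t})$.

### C.1. A gain of exactly two derivatives

*The profile.* Let $c>0$ solve $c^4+c^2=\frac18$. Then $\frac19<c^2<\frac18$. Put $\phi=\arccos c\in(\frac\pi3,\frac\pi2)$ and

$$U(\vartheta)=(\cos\vartheta-c)^3(\cos\vartheta+3c)=\sum_{l=0}^2\beta_l\cos(2^l\vartheta),$$

where

$$\beta_0=8c^3,\qquad\beta_1=\tfrac12-3c^2,\qquad\beta_2=\tfrac18$$

are positive. The constant term $\frac38-3c^2-3c^4$ vanishes by the choice of $c$. Since $3c>1$, the sign of $U$ is $g(\vartheta)=\operatorname{sign}(\cos\vartheta-c)$.

Let $\langle\cdot\rangle$ denote the mean over a period, and put

$$\gamma_l=\langle g\cos(2^l\vartheta)\rangle=\frac{2\sin(2^l\phi)}{\pi2^l}.$$

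The triple zero of $U$ at $\phi$ has two consequences. First,

$$\sum_{l=0}^24^l\beta_l\gamma_l=-\frac2\pi U'(\phi)=0. \tag{C.3}$$

Second, $U(\phi)=U''(\phi)=0$ says that the quadratic below vanishes at $1$ and $4$. Its constant term is $8c^4$, so

$$\sum_{l=0}^2\beta_l\cos(2^l\phi)z^l=2c^4(4-5z+z^2). \tag{C.4}$$

*The filter.* Let $D=\sum_l2^{l(s+2)}\beta_l$. Choose a smooth $\zeta\ge0$, supported in $[\frac12-\delta,2+\delta]$ and positive on $[\frac12,1]$, with

$$\zeta(2^{l-1})=D^{-1}2^{l(s+2)}\beta_l\quad(l=0,1,2),\qquad\zeta(\tfrac32)=0.$$

Then $\kappa(u)=\zeta(u)/\sum_{j\in\mathbb Z}\zeta(2^{-j}u)$ is a filter. It takes the same values at these four points, since the denominator equals one at powers of two.

*The minimizer.* Define

$$f^\dagger(x)=D\sum_{i\ge0}2^{-i(s+2)}\cos(2\pi2^ix_1),\qquad y_i(f)=\frac2D2^{i(s+2)}\int f\cos(2\pi2^ix_1)\,dx.$$

Then $y_i(f^\dagger)=1$ and $K^\kappa_{i+1}f^\dagger=2^{-i(s+2)}U(2\pi2^ix_1)$. The multiplier of the reference operator $K_i$ equals one at $|\xi|=2^i$, so

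$$|y_i(f)|\le C2^{i(s+2)}\|K_if\|_1. \tag{C.5}$$

Set $g_0=\operatorname{sign}K_0^\kappa f^\dagger$ and $g_{i+1}(x)=g(2\pi2^ix_1)$. The functional

$$\lambda(f)=\sum_{j\ge0}2^{js}\int g_jK_j^\kappa f\,dx \tag{C.6}$$

satisfies (C.1). We claim that it is given by a trigonometric polynomial $\eta$.

Average $K^\kappa_{i+1}f$ over translations of $x_1$ by multiples of $2^{-i}$, over all translations of the other variables, and over the reflection $x_1\mapsto-x_1$. Only the modes $\cos(2\pi k2^ix_1)$ with $\kappa(k/2)\ne0$ survive, namely $k=1,2,4$. The average is therefore

$$2^{-i(s+2)}U_i(2\pi2^ix_1),\qquad U_i(\vartheta)=\sum_{l=0}^2\beta_l\,y_{i+l}(f)\cos(2^l\vartheta).$$

Averaging preserves the integral against $g_{i+1}$ and does not increase the $L^1$ norm. Consequently,

$$\lambda(f)=\int g_0K_0^\kappa f\,dx+2^s\sum_{i\ge0}4^{-i}\sum_{l=0}^2\beta_l\gamma_l\,y_{i+l}(f), \tag{C.7}$$

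$$\|f\|_E-\lambda(f)\ge2^s4^{-i}\big\langle|U_i|-gU_i\big\rangle\qquad(i\ge0). \tag{C.8}$$

The series in (C.7) converges absolutely by (C.5). By (C.3), the total coefficient of $y_k$ in it is zero for every $k\ge2$. This proves the claim.

*The lower bound.* Take $W=(y_0,y_1)$. Theorem 1(iii) applies. It gives the upper bound in theorem 2(i) and, by (C.5), a bound for $|y_i(f)|$ that is uniform in $i$ and $f\in\mathcal M$. Hence $|U_i|+|U_i'|\le C_1$ for all such $i$ and $f$.

Fix $f\in\mathcal M$, and put $\mathcal E=F(f)-F_*$ and $b_i=|U_i(\phi)|$. If $b_i>0$, then on the interval $|\vartheta-\phi|\le b_i/(2C_1)\le\frac12$ the function $U_i$ has constant sign and $|U_i|\ge b_i/2$. On one half of this interval $g$ has the opposite sign. Thus

$$\big\langle|U_i|-gU_i\big\rangle\ge\frac{b_i^2}{4\pi C_1}.$$

By (C.2) and (C.8), $b_i\le C2^i\sqrt{\mathcal E}$.

Put $z_i=4y_i(f)-y_{i+1}(f)$. Identity (C.4) gives $U_i(\phi)=2c^4(z_i-z_{i+1})$, and (C.2) gives $|z_0-3|\le5\sqrt{\mathcal E}$. Summing over $i<L$, we obtain

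$$|z_L-3|\le C2^L\sqrt{\mathcal E}\qquad(L\ge0). \tag{C.9}$$

If $f$ minimizes $F$, then $z_L=3$ for all $L$. So $y_i(f)\not\to0$, and $f\notin B^{s+2}_{1q}$ for $q<\infty$.

Finally, let $f=f_n$ with $2^{Jd}\le n<2^{(J+1)d}$. By (3.1), (2.7) and (C.5),

$$|y_i(f_n)|\le C2^{-(i-J)(r-s-2)}.$$

Since $r>s+2$, there is an $\ell$ independent of $n$ with $|z_{J+\ell}|\le1$. Then (C.9) gives $\mathcal E\ge C^{-1}4^{-J}\ge C^{-1}n^{-2/d}$. This proves (i).

### C.2. Splines and difference norms

Let $f^\dagger(x)=v(x_1)$, where $v$ is a periodic solution of $v^{(M)}=\delta_0-\delta_{1/2}$. Then $f^\dagger\in B^M_{1\infty}\subset X$. Since $|\widehat v(k)|=2(2\pi|k|)^{-M}$ for odd $k$, we have $f^\dagger\notin B^M_{1q}$ for $q<\infty$.

For $h_1\neq0$, the difference $\Delta_h^Mf^\dagger$ is $h_1^M$ times the convolution of $\delta_0-\delta_{1/2}$ with a probability density supported within distance $M|h_1|$ of the origin. Choose a smooth $\psi:\mathbb T\to[-1,1]$ that equals $1$ within distance $\frac18$ of $0$, and $-1$ within distance $\frac18$ of $\frac12$. Put

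$$g_h(x)=\begin{cases}\operatorname{sign}(h_1^M)\,\psi(x_1),&|h|<1/(8M),\\ \operatorname{sign}\Delta_h^Mf^\dagger(x),&\text{otherwise.}\end{cases}$$

Then $|g_h|\le1$ and $g_h\Delta_h^Mf^\dagger=|\Delta_h^Mf^\dagger|$. Also $|\Delta^M_{-h}g_h|\le C|h|^M$. Since $M>s$, the function

$$\eta=\operatorname{sign}f^\dagger+\int_{|h|<1}\Delta^M_{-h}g_h\frac{dh}{|h|^{s+d}}$$

is bounded. As $\Delta_{-h}$ is the adjoint of $\Delta_h$, condition (C.1) holds for the norm (2.4). This proves (ii).

### C.3. A filter supported in $[\frac12,2]$

Let $d\ge2$ and

$$H(x)=\sin2\pi x_1+\sin2\pi x_2-\sin2\pi(x_1+x_2)=4\sin\pi x_1\,\sin\pi x_2\,\sin\pi(x_1+x_2).$$

The product formula gives $|H(2x)|\le8|H(x)|$. Together with $\sum_{k\ge1}k^{-1}\sin k\vartheta=(\pi-\vartheta)/2$ on $(0,2\pi)$, it also gives the Fourier expansion

$$\operatorname{sign}H(x)=\frac2\pi\sum_{k\ge1}\frac{H(kx)}k.$$

Choose a filter supported in $[\frac12,2]$ that equals $p=(1+2^{s+1})^{-1}$ at the two points $\frac{11}{16},\frac{11\sqrt2}{16}\in(\frac12,1)$. It then equals $1-p$ at their doubles and vanishes at their higher integer multiples.

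Put $H_i(x)=H(11\cdot2^ix)$ and $f^\dagger=\sum_{i\ge0}(-2^{-s-4})^iH_i$. This function is in $X$ but not in $B^{s+4}_{1q}$ for $q<\infty$. We have

$$K^\kappa_{i+4}f^\dagger=p(-2^{-s-4})^i\big(H_i-\tfrac18H_{i+1}\big).$$

Hence (C.6) satisfies (C.1) if we take $g_{i+4}=(-1)^i\operatorname{sign}H_i$ for $i\ge0$, and $g_j=\operatorname{sign}K_j^\kappa f^\dagger$ for $j<4$. Moreover,

$$2^{is}K^\kappa_{i+4}g_{i+4}=\frac{2p}\pi\big[(-2^s)^iH_i-(-2^s)^{i+1}H_{i+1}\big].$$

The series (C.6) therefore telescopes. Its remainder tends to zero, because $2^{is}\int H_if\,dx\to0$ for $f\in X$. So $\lambda$ is again given by a trigonometric polynomial, which proves (iii). ∎

## References

[1] Agapiou S, Burger M, Dashti M and Helin T 2018 Sparsity-promoting and edge-preserving maximum *a posteriori* estimators in non-parametric Bayesian inverse problems *Inverse Problems* **34** 045002

[2] Ayanbayev B, Klebanov I, Lie H C and Sullivan T J 2022 Γ-convergence of Onsager–Machlup functionals: I. With applications to maximum *a posteriori* estimation in Bayesian inverse problems *Inverse Problems* **38** 025005

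[3] Buzzard G T, Chambolle A, Cohen J D, Levine S E and Lucier B J 2019 Pointwise Besov space smoothing of images *J. Math. Imaging Vis.* **61** 1–20

[4] Cinti E, Serra J and Valdinoci E 2019 Quantitative flatness results and BV-estimates for stable nonlocal minimal surfaces *J. Differential Geom.* **112** 447–504

[5] Grasmair M, Haltmeier M and Scherzer O 2008 Sparse regularization with $l^q$ penalty term *Inverse Problems* **24** 055020

[6] Kolehmainen V, Lassas M, Niinimäki K and Siltanen S 2012 Sparsity-promoting Bayesian inversion *Inverse Problems* **28** 025005

[7] Lassas M, Saksman E and Siltanen S 2009 Discretization-invariant Bayesian inversion and Besov space priors *Inverse Problems Imaging* **3** 87–122

[8] Li D 2013 On a frequency localized Bernstein inequality and some generalized Poincaré-type inequalities *Math. Res. Lett.* **20** 933–45

[9] Pöschl C, Resmerita E and Scherzer O 2010 Discretization of variational regularization in Banach spaces *Inverse Problems* **26** 105017

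[10] Savaré G 1998 Regularity results for elliptic equations in Lipschitz domains *J. Funct. Anal.* **152** 176–201

[11] Schmeisser H-J and Triebel H 1987 *Topics in Fourier Analysis and Function Spaces* (New York: Wiley)

[12] Tong H 1952 Some characterizations of normal and perfectly normal spaces *Duke Math. J.* **19** 289–92

[13] Triebel H 2008 *Function Spaces and Wavelets on Domains* (Zurich: European Mathematical Society)

[14] Wang J and Lucier B J 2011 Error bounds for finite-difference methods for Rudin–Osher–Fatemi image smoothing *SIAM J. Numer. Anal.* **49** 845–68
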